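# The Stability Threshold of Sequence-Based Control under Arbitrarily Correlated Delays with Exponential Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which unstable linear plants can be stabilized by sequence-based control when the transmission delays have exponential tails but arbitrary dependence, over time and between links. The plant is controllable and observable, has Gaussian noise, and has spectral radius $\rho>1$. Acknowledgements may be instantaneous, delayed, or absent. We give an explicit function $\Lambda$ of the tail scales with the following property. If $\eta\Lambda\ln\rho<1$, where $\eta\ge1$, one controller with variable sequence length bounds the $\eta$-th moment of the state on all such networks. If $\eta\Lambda\ln\rho>1$, there is a stationary ergodic network with these tails on which every controller fails, even if it knows the network law. For geometric delays with ratio $r$ on the control and measurement links, mean-square stabilization under every dependence is possible exactly when $r\rho^{8}\le1$ with instantaneous acknowledgements, and exactly when $r\rho^{6+4\sqrt2}\le1$ without acknowledgements.

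## 1 INTRODUCTION

When a control loop is closed over a general-purpose network, a histogram of the transmission delays is easy to measure. Their joint law is much harder to obtain, since congestion makes the delays of successive packets dependent [2]. It is therefore natural to ask what the histogram alone can guarantee.

Sequence-based control counters delays by sending predicted inputs to a buffer at the actuator, which plays out the newest sequence it has received [3]. Its attraction is that the actuator needs no plant model. Fischer, Hekler, Dolgov, and Hanebeck [1] derived the optimal Linear Quadratic Gaussian (LQG) controller of this kind for white delays, instantaneous ("TCP-like") acknowledgements, and a fixed sequence length. They named stability conditions, variable sequence lengths, and delayed acknowledgements as open directions.

One line of work assumes an independent or Markovian network model. It provides conditions for bounded and for unbounded LQG cost [4], optimal constant-gain controllers without acknowledgements [5], and sufficient stability conditions for nonlinear plants [6], [7]. A second line schedules inputs a fixed time ahead and keeps successive sequences consistent [8], [9], [10]. The lead time is matched to a given or selected delay bound.

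A third line places the computation at the actuator. For scalar plants, Sahai and Mitter [11] showed that an exponential rate above $\eta\ln\rho$ in the tail of the decoding delay suffices to bound the $\eta$-th moment. No independence of the delays is needed there. This leaves open whether long sequences give a plain buffer the same ability.

In this paper, we show that they do not, and we find the exact threshold. Let the delays of control packets, measurements, and acknowledgements have tails $e^{-j/a}$, $e^{-j/b}$, and $e^{-j/\bar c}$, and put $c=\min(b,\bar c)$. For controllable and observable plants with Gaussian noise, and with no limit on the sequence length, the threshold under arbitrary dependence is $\eta\Lambda\ln\rho=1$, where

$$\Lambda=\min_{g>1}\ \frac{g}{g-1}\,\max(b,\ ga+c).\tag{1}$$

If only the control packets are delayed, then $\Lambda=4a$. The buffer thus needs four times the tail exponent that suffices for a model-based actuator. In that case we also show that, strictly below the mean-square threshold, robustness can be combined with an LQG cost arbitrarily close to the optimum for white delays. To our knowledge, no sharp condition for sequence-based control under arbitrary dependence was known.

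The number 4 is the optimal deterministic ratio in online bidding [12], and our converse extends the recursion behind that bound. Its use of indistinguishable runs follows the coordinated attack argument [13]. Increasing a timeout to outlast an unknown delay is also classical [14]. The new steps are a rule that limits how much a sequence may be revised, and a quantitative reduction of arbitrary controllers to bidding strategies.

### 1.1 Notation

The Euclidean norm is $|\cdot|$, and $\ell^*$ is the conjugate transpose of $\ell$. We write $X\lesssim Y$ or $X=O(Y)$ for a bound whose constant does not depend on time or on the realization. We set $0/0=0$.

### 1.2 Outline

Sec. 2 formulates the problem. Sec. 3 derives the threshold, and Sec. 4 treats the LQG cost. Sec. 5 evaluates the result for geometric delays.

## 2 SYSTEM SETUP & PROBLEM FORMULATION

Plant and sensor are given by

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\mathbb R^n .$$

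The pair $(A,B)$ is controllable, $(A,C)$ is observable, and $A$ has spectral radius $\rho>1$. The noises are stationary, white, centered, and Gaussian with positive definite covariances. They are independent of each other and of the Gaussian initial state.

At time $k$, the controller sends a sequence $U_k=(u_{k|k},u_{k+1|k},\dots)$ of any length. A finite sequence is padded with the default input zero, and $U_{-1}=0$. The packet arrives at time $k+\tau^{CA}_k$. As in [1], the actuator uses the newest sequence available:

$$\sigma_k=\max\big(\{s\ge0: s+\tau^{CA}_s\le k\}\cup\{-1\}\big),\qquad u_k=u_{k|\sigma_k}.$$

We call $\sigma_k$ the *stamp* and $\theta_k=k-\sigma_k$ the *age* of the buffered sequence.

There are two *return links*. At time $k$, the sensor sends $y_k$, and the actuator sends an acknowledgement that lists its arrivals up to time $k-1$. These messages reach the controller at times $k+\tau^{SC}_k$ and $k+\tau^{AC}_k$. The TCP-like case is $\tau^{AC}\equiv0$.

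A *controller* computes $U_k$ by any measurable rule from the time-stamped messages received so far, their arrival times, and an independent random seed. A *network* is a joint law of the three delay sequences, which are independent of $x_0$, the noises, and the seed. It has *scales* $(a,b,\bar c)$ if, for some $\kappa$, all $k$, and all $j\ge1$,

$$\mathrm P(\theta_k\ge j)\le\kappa e^{-j/a},\qquad \mathrm P(\tau^{SC}_k\ge j)\le\kappa e^{-j/b},\qquad \mathrm P(\tau^{AC}_k\ge j)\le\kappa e^{-j/\bar c}.\tag{2}$$

Here $0<a<\infty$, $0\le b<\infty$, and $0\le\bar c\le\infty$. Scale zero denotes a link without delay, and $\bar c=\infty$ denotes the absence of acknowledgements.

**Remark 1.** The event $\theta_k\ge j$ implies $\tau^{CA}_{k-j+1}\ge j$. Hence a tail bound on the packet delays gives the first inequality in (2). Stating it for the age also admits losses of control packets. Measurements must arrive eventually, for example by retransmission.

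Fix $\eta\ge1$. A controller *stabilizes* the plant on a network if $\sup_k\mathrm E(|x_k|^\eta+|u_k|^\eta)<\infty$. The problem is to decide whether this is possible on all networks with given scales.

We will need the minimizer in (1). The identity

$$\frac{g(ga+c)}{g-1}=\frac{a+c}{g-1}+2a+c+a(g-1)$$

shows that, with $b_0=a+c+\sqrt{a(a+c)}$,

$$\begin{aligned}
g&=1+\sqrt{1+c/a},&\Lambda&=\big(\sqrt a+\sqrt{a+c}\big)^2&&\text{if } b\le b_0,\\
g&=(b-c)/a,&\Lambda&=\frac{b(b-c)}{b-c-a}&&\text{if } b>b_0 .
\end{aligned}\tag{3}$$

In both cases $\Lambda>b$.

## 3 DERIVATION OF THE STABILITY THRESHOLD

We construct a controller in Sec. 3.1 and bound its moments in Sec. 3.2. The matching converse is derived in Sec. 3.3.

### 3.1 Construction of the Control Law

Write $\bar u_k=u_{k|k}$ for the intended input and $d_k=u_k-\bar u_k$ for the *mismatch*. The controller will announce large corrections so far ahead that the mismatch is bounded by a function of the age alone.

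If $\bar c\le b$, it uses the acknowledgements, and we put $\tilde u_k=u_k$ (case A). Otherwise it ignores them, and we put $\tilde u_k=\bar u_k$ (case B, where $c=b$). Choose $F$ and $G$ with $(A+BF)^n=(A-GC)^n=0$, and define

$$\hat x_{k+1}=A\hat x_k+B\tilde u_k+\nu_k,\qquad \nu_k=G(y_k-C\hat x_k),\qquad \hat x_0=0 .$$

The error $e_k=x_k-\hat x_k$ satisfies

$$e_{k+1}=(A-GC)e_k+B(u_k-\tilde u_k)+w_k-Gv_k .\tag{4}$$

Moreover,

$$\hat x_{k+1}=A\hat x_k+B\bar u_k+\nu_k+\nu_k',\tag{5}$$

where $\nu_k'=Bd_k$ in case A, and this term is absent in case B. We call $\nu_k$ and $\nu'_k$ the *impulses born at time $k$*.

By nilpotency, $\nu_k$ is a function of $y_{k-n},\dots,y_k$ and $\tilde u_{k-n},\dots,\tilde u_{k-1}$. It is therefore known once the measurements sent at times $k-n,\dots,k$ have arrived, together with the acknowledgements sent at these times in case A. The impulse $\nu_k'$ is known once the acknowledgement sent at $k+1$ has arrived.

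Each impulse $\nu$ born at $k$ is processed once, at the first time $s=k+D\ge k+1$ at which these messages are available. With $g$ from (3) and $\psi(x)=gx-\sqrt x$, the controller computes

$$h=D+\log_\rho(1+|\nu|),\qquad j=\min\{i\in\mathbb N,\ i\ge1:\ h+i\le\psi(i)\},\qquad T=s+j .\tag{6}$$

It then adds the *burst*

$$F(A+BF)^lA^{T-k-1}\nu,\qquad l=0,\dots,n-1,$$

to the entries for the times $T+l$ in $U_s$ and in all later sequences. The sequences contain nothing else. We call $j$ the *lead* and $P=h+j$ the *height* of the impulse.

### 3.2 Calculation of the Moment Bounds

The intended input contains every burst. By (5), $\hat x_t$ is therefore a sum of one contribution per impulse. This contribution equals $A^{t-k-1}\nu$ for $k<t\le T$ and $(A+BF)^{t-T}A^{T-k-1}\nu$ for $t\ge T$.

We have $\|A^i\|\lesssim(1+i)^n\rho^i$, $|\nu|\le\rho^{h-D}$, and $T-k=D+j\le P$. Thus the contribution to $\hat x_t$ and the burst entry for time $t$ are both

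$$\lesssim(1+P)^n\rho^P\,\mathbf 1\{0<t-k<P+n\}.\tag{7}$$

Up to sign, $d_t$ is the sum of the entries for time $t$ of the bursts added at times $s>\sigma_t$. Such a burst has $j\le t-s<\theta_t$. Since $\psi$ increases on the nonnegative integers, its height is at most $\psi(\theta_t)$. By (7), there are at most $2(g\theta_t+n)$ such bursts. Therefore, on every realization,

$$|d_t|\lesssim(1+\theta_t)^{n+1}\rho^{\psi(\theta_t)} .\tag{8}$$

The right-hand side involves neither the state nor the earlier ages. This is why dependence between delays cannot make the errors compound.

Let $m_k$ be the maximum, over $\max(0,k-n)\le l\le k+1$, of $\theta_l/a$, $\tau^{SC}_l/b$, and, in case A, $\tau^{AC}_l/c$. A union bound in (2) gives

$$\mathrm P(m_k>x)\lesssim e^{-x}.\tag{9}$$

Put

$$\omega_k=1+|x_0|+\sum_{l=\max(0,k-n)}^k(|w_l|+|v_l|),\qquad \chi_k=1+\ln(1+m_k)+\ln\omega_k .$$

Each moment of $\omega_k$ is bounded uniformly in $k$.

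There are two types of impulses. In case A, (4) gives $|\nu_k|\lesssim\omega_k$, and $D\le1+bm_k$. Hence

$$h\le bm_k+O(\chi_k).\tag{10}$$

The second type consists of $\nu'_k$ in case A and $\nu_k$ in case B. Here $D\le1+cm_k$. We use (4), (8), and the inequality $\psi(x)\le\psi(x')+1$ for real $0\le x\le x'$ to obtain

$$h\le(ga+c)m_k-\sqrt{am_k}+O(\chi_k).\tag{11}$$

Minimality in (6) gives $(g-1)j\le h+\sqrt j+g-1$. It follows that $\sqrt j\le\sqrt{h/(g-1)}+O(1)$, and hence

$$P\le\frac{gh+\sqrt{h/(g-1)}}{g-1}+O(1).$$

Inserting (10) or (11) yields, for a constant $\gamma$,

$$P\le\Lambda m_k+\gamma\sqrt{m_k}+O(\chi_k).\tag{12}$$

If $b<b_0$, we may take $\gamma<0$. Indeed, for the first type the coefficient of $m_k$ is $gb/(g-1)<\Lambda$, and this deficit absorbs any multiple of $\sqrt{m_k}$. For the second type, (3) gives $(ga+c)/(g-1)=ga$. The coefficient of $\sqrt{m_k}$ is then $(\sqrt g-g)\sqrt a/(g-1)<0$.

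Let $Y_k$ be the sum of $(1+P)^{n+2}\rho^P$ over the impulses born at $k$. By (12), for a constant $\kappa_1$,

$$Y_k\lesssim\big(\omega_k(1+m_k)\big)^{\kappa_1}\rho^{\Lambda m_k+\gamma\sqrt{m_k}} .\tag{13}$$

The variables $\omega_k$ and $m_k$ are independent. By (9), $\sup_k\mathrm EY_k^\eta<\infty$ if $\eta\Lambda\ln\rho<1$. The same holds if $\eta\Lambda\ln\rho=1$ and $\gamma<0$.

The indicator in (7) is $\lesssim(1+P)^2/(t-k)^2$. Each of $u_t$ and $-d_t$ is a sum of some of the burst entries for time $t$. Consequently,

$$|\hat x_t|+|u_t|+|d_t|\lesssim X_t:=\sum_{k<t}\frac{Y_k}{(t-k)^2}.\tag{14}$$

Minkowski's inequality bounds $\mathrm EX_t^\eta$ uniformly in $t$. Together with (4), this proves stabilization.

Finally, let $N_t$ be the largest $i$ with $u_{t+i|t}\ne0$, or zero if there is none. A burst responsible for such an entry has $k<t$ and $t+i-k<P+n$. Hence $\rho^{N_t}\lesssim1+X_t$.

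### 3.3 Construction of a Worst-Case Network

Now let $\eta\Lambda\ln\rho>1$. We may assume $\bar c<\infty$, because a controller without acknowledgements is a special case of one with $\bar c=b$. We prescribe marginal delay distributions such that, for some $\kappa_0>0$,

$$f^{CA}(j)\ge\kappa_0e^{-j/a}\ \ (j\ge1),\qquad f^{SC}(j)\ge\kappa_0e^{-j/b},\quad f^{AC}(j)\ge\kappa_0e^{-j/\bar c}\ \ (j\ge0).\tag{15}$$

On a link of scale zero, the requirement is $f(0)=1$. Geometric distributions with the given scales satisfy both (2) and (15).

Choose $L\in(b,\Lambda)$ with $\eta L\ln\rho>1$, and put

$$\varphi(\beta)=c+\frac{aL}{L-\beta}-\beta .$$

Suppose that $\varphi(\beta)\le0$ for some $\beta\in[b,L)$. Then $\beta>0$, and $g'=L/(L-\beta)$ satisfies $\max(b,g'a+c)\le\beta$ and $g'/(g'-1)=L/\beta$. This contradicts $\Lambda>L$. Since $\varphi$ is continuous and tends to infinity at $L$, there is $\varepsilon\in(0,a)$ with

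$$\varphi\ge2\varepsilon\quad\text{on }[b-\varepsilon,L).\tag{16}$$

**Episodes.** For each integer $M\ge1/\min(\varepsilon,a-\varepsilon)$, we define a tree $\mathcal E_M$ of delay patterns, called *episodes*. The control link is described by nondecreasing stamps $\sigma_k\le k-1$. Packet $s$ is delivered at the first time $k$ with $\sigma_k\ge s$.

Each episode has a *level* $m\ge M$ and a *blind time* $S$. With $p=\lceil\varepsilon m\rceil$, its stamps after time $S$ are

$$\sigma_k=S\quad(S<k\le S+p),\qquad \sigma_k=k-1\quad(k>S+p).\tag{17}$$

The root has $m=M$, $S=\lfloor bM\rfloor$, and $\sigma_k=k-1$ for $k\le S$. The measurements sent at $1,\dots,S$ are delivered at $S+1$. All other return messages are undelayed.

An episode has one child for each integer triple $(s,t,\iota)$ with

$$S<s<t,\qquad S+p<t<Lm,\qquad \iota\in\{0,1\}.$$

The child has level and blind time

$$m'=\max\big(m,\ (t-S)/a\big),\qquad S'=t+\lfloor cm'\rfloor .$$

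Its stamps are

$$\sigma'_k=\min(\sigma_k,s-1)\ \ (k<t),\qquad \sigma'_t=s-1+\iota,\qquad \sigma'_k=k-1\ \ (t<k\le S'),$$

followed by (17) for $m'$ and $S'$. On both return links, the messages sent at $t+1,\dots,S'$ are delivered at $S'+1$. The other return delays are those of the parent. Thus packet $s$ arrives either just in time for step $t$ or just too late, and the controller cannot tell which until after $S'$.

In an episode of level $m$, all delays satisfy

$$1\le\tau^{CA}\le am,\qquad \tau^{SC}\le bm,\qquad \tau^{AC}\le cm .\tag{18}$$

This follows by induction. The pattern (17) causes delays of at most $p\le am$. In a child, the packets up to $S$ keep their delays, and the packets $S+1,\dots,t$ have delays of at most $t-S\le am'$. The new return delays are at most $cm'\le bm'$.

The depth of the tree is bounded independently of $M$. To see this, put $\beta=S/m$. The root has $\beta\ge b-\varepsilon$, and an episode with a child has $\beta<L$. If $m'=m$, then $\beta'\ge t/m\ge\beta+\varepsilon$. Otherwise $t<Lm$ and (16) give

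$$\beta'\ge c+\frac{at}{t-S}-\frac1M\ \ge\ c+\frac{aL}{L-\beta}-\varepsilon\ \ge\ \beta+\varepsilon .$$

The depth is therefore at most $J=\lceil L/\varepsilon\rceil+2$.

Since $m'\le\max(1,L/a)\,m$, all levels are $O(M)$. We can thus choose $H=H_M$, a fixed integer multiple of $M$, that exceeds $Lm$ and $S+p+1$ for all episodes in $\mathcal E_M$. In particular, $|\mathcal E_M|$ is bounded by a polynomial in $M$. We regard each episode as a block of delays for $H$ consecutive sending times.

**The stationary network.** Assign to each $e\in\mathcal E_M$ the rate

$$\pi(e)=\frac{\pi_0\exp(-m(e))}{M^2H_M|\mathcal E_M|},\qquad 0<2\pi_0<\min(1,\kappa_0).$$

Let $n_j(e)$ count the control packets of $e$ with delay $j$. By (18), $n_0(e)=0$, and $n_j(e)>0$ requires $m(e)\ge j/a$. Summing over all $M$ and $e$ gives, for $j\ge1$,

$$\sum_e\pi(e)n_j(e)\le2\pi_0e^{-j/a}\le f^{CA}(j).$$

The same argument applies to the return links.

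On each link, the remainders $f(j)-\sum_e\pi(e)n_j(e)$ are therefore nonnegative. They have the common total $\pi_*=1-\sum_M\sum_{e\in\mathcal E_M}\pi(e)H_M>0$. Add filler blocks of length one at rate $\pi_*$, whose three delays are drawn independently from the normalized remainders.

Now concatenate independent blocks, drawn with probabilities proportional to their rates, and take the stationary version of this renewal process. It is ergodic. The rates weighted by the block lengths sum to one, so episode $e$ starts at a given time with probability $\pi(e)$. The marginal delay distributions are then exactly the prescribed ones.

**Growth of the state.** Let $\ell^*A=\lambda\ell^*$ with $|\lambda|=\rho$ and $|\ell|=1$. Fix a controller and the values of $x_0$, the noises, and the seed. Lemma 1 below provides an episode in $\mathcal E_M$, started at time 0, a choice between $w_0$ and $-w_0$, and a time $k$ with $\lfloor Lm\rfloor\le k\le H$ such that

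$$|x_k|\ge\tfrac12(2H^2)^{-J}\rho^{k-1}|\ell^*w_0| .\tag{19}$$

The sign change preserves the law of the noise, and $\mathrm E|\ell^*w_0|^\eta>0$. We sum over the episodes and both signs, take expectations, and use $m\ge M$. For a constant $\kappa_2$ and all large $M$, this gives

$$\sum_{k\le H_M}\mathrm E|x_k|^\eta\ \ge\ M^{-\kappa_2}\,e^{(\eta L\ln\rho-1)M}.$$

Since $H_M$ is proportional to $M$, the cumulated moments grow exponentially.

The following theorem collects what has been shown.

**Theorem 1.** *Consider the plant and actuator of Sec. 2. Let $\eta\ge1$, and let $\Lambda$ be given by (1).*

1. *Suppose that $\eta\Lambda\ln\rho<1$, or that $\eta\Lambda\ln\rho=1$ and $b<b_0$. Then the controller of Sec. 3.1 stabilizes the plant on every network with scales $(a,b,\bar c)$. It depends only on $(A,B,C)$ and the ratios of the scales. Its sequence lengths satisfy $\sup_k\mathrm E\rho^{\eta N_k}<\infty$.*

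2. *Suppose that $\eta\Lambda\ln\rho>1$. For any marginal distributions satisfying (15), in particular geometric ones with scales $(a,b,\bar c)$, there is a stationary ergodic network with these marginals on which $\sum_{k\le K}\mathrm E|x_k|^\eta$ grows at least exponentially in $K$ for every controller. This includes nonlinear and randomized controllers that know the network law and send infinite sequences.*

**Remark 2.** Unbounded sequence lengths are necessary for every $\rho>1$ under (15). Suppose that the sequences have at most $N+1$ entries. Replace the episodes by blocks of each length $H\ge1$, with control delay $N+1$, no return delay, and rate $\pi_0H^{-3}$ for a small $\pi_0$. Fillers restore the marginals as before. If such a block starts at time 0, the plant receives zero input for $H$ steps. Hence $\mathrm E|x_H|^\eta\gtrsim H^{-3}\rho^{\eta H}$.

It remains to prove (19).

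**Lemma 1.** *Fix $M$, a controller, and the values of $x_0$, the noises, and the seed. There are an episode in $\mathcal E_M$, of some level $m$, a sign for $w_0$, and a time $k\in[\lfloor Lm\rfloor,H]$ for which (19) holds.*

*Proof.* A *run* is the trajectory determined by an episode and a sign for $w_0$. Put $z_k=\lambda^{-k}\ell^*x_k$, so that

$$z_{k+1}=z_k+\lambda^{-k-1}\ell^*(Bu_k+w_k).$$

Define the scaled revisions

$$\Delta_{t|s}=\lambda^{-t-1}\ell^*B\,(u_{t|s}-u_{t|s-1}).$$

Two runs form a *$\delta$-fork* if they have the same $m$, the same $S$, and the same sequence $U_S$, and if their values of $z_{S+p+1}$ differ by at least $\delta$.

Consider the root with both signs. No measurement affected by $w_0$ arrives before $S+1$, so $U_0,\dots,U_S$ agree. By (17), the inputs agree up to time $S+p$. The two runs therefore form a $\delta_0$-fork with $\delta_0=2|\ell^*w_0|/\rho$.

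Given any $\delta$-fork, put $k=\max(\lfloor Lm\rfloor,S+p+1)$. If one of its runs has $|z_k|\ge\delta/4$, we stop.

Otherwise, the difference between the two values of $z$ changes by more than $\delta/2$ between the times $S+p+1$ and $k$. In particular, $k=\lfloor Lm\rfloor$. During this period, both runs have the same noise and apply $u_{t|t-1}$. They share $U_S$, so telescoping gives

$$\Big|\sum_{t=S+p+1}^{k-1}\ \sum_{s=S+1}^{t-1}\big(\Delta^{(1)}_{t|s}-\Delta^{(2)}_{t|s}\big)\Big|>\frac\delta2 .$$

Fewer than $H^2$ revisions appear in this sum. Hence one of the runs has a pair $(s,t)$ in this range with $|\Delta_{t|s}|\ge\delta/(2H^2)$.

Keep the sign of that run, and consider the children $(s,t,0)$ and $(s,t,1)$ of its episode. All arrivals up to time $s$ are the same as in the parent. The controller therefore sends the same $U_{s-1}$ and $U_s$ as in the parent.

The two children have the same control arrivals before $t$, so their return messages sent up to $t$ agree. No later return message arrives before $S'+1$. Hence the children share $U_0,\dots,U_{S'}$.

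Put $p'=\lceil\varepsilon m'\rceil$. Up to time $S'+p'$, the stamps of the children are at most $S'$ and differ only at $t$. At that time, one child applies $u_{t|s-1}$ and the other applies $u_{t|s}$. Their values of $z_{S'+p'+1}$ thus differ by $|\Delta_{t|s}|$, and they form a $\delta/(2H^2)$-fork one step deeper in the tree.

The depth is at most $J$. The procedure therefore stops with $|z_k|\ge\delta_0(2H^2)^{-J}/4$, and $|x_k|\ge\rho^k|z_k|$ gives (19). ∎

## 4 RETAINING THE OPTIMAL LQG COST

We now show that robustness need not spoil performance when the delays happen to be white. In this section, $b=\bar c=0$, $\eta=2$, and $8a\ln\rho<1$. Fix a *nominal network* with independent, identically distributed control delays satisfying $\mathrm P(\tau^{CA}\ge j)\lesssim e^{-j/a}$. For positive definite $Q$ and $R$, let

$$\mathcal J=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathrm E\big(x_k^{\rm T}Qx_k+u_k^{\rm T}Ru_k\big)$$

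be the cost on this network. Let $\mathcal J^*$ be its infimum over all controllers and sequence lengths.

The Kalman estimate obeys $\tilde x_k=A\tilde x_{k-1}+Bu_{k-1}+\zeta_k$, with $\tilde x_0=\zeta_0$. The $\zeta_k$ are independent Gaussian vectors that depend neither on the controller nor on the delays. They are centered for $k\ge1$, and their covariances converge to some $\Sigma$. As usual, $\mathcal J$ is a fixed estimation cost $\mathcal J_0$ plus the same cost with $\tilde x_k$ in place of $x_k$.

**A lower bound.** Consider the noise-free plant on the nominal network, with a known initial state $\xi$ and an empty buffer. Minimizing the expected cost of the first $H$ steps is a least-squares problem over finitely many arrival patterns. Its value is $\xi^{\rm T}V_H\xi$, and it is attained by a policy linear in $\xi$. Put $\mathcal V=\sup_H\operatorname{tr}(V_H\Sigma)$.

Take any controller with finite cost. The event $\sigma_t=s$ depends only on $\tau^{CA}_s,\dots,\tau^{CA}_t$, so it is independent of $u_{t|s}$. Hence every entry is either square integrable or almost surely unused, and we set the unused entries to zero. For $k\ge1$, the maps

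$$\Pi_kZ=\mathrm E(Z\mid\zeta_k,\text{delays})-\mathrm E(Z\mid\text{delays})$$

are projections onto mutually orthogonal subspaces.

The sequences $\Pi_kU_s$ vanish for $s<k$ and depend on the delays only through the arrivals before $s$. Conditionally on the delays of the packets sent before $k$, they form a policy for the noise-free problem started from $\zeta_k$ at time $k$. Its state and input are $\Pi_k\tilde x_t$ and $\Pi_ku_t$. Bessel's inequality now gives $\mathcal J\ge\mathcal J_0+\operatorname{tr}(V_H\Sigma)$ for every $H$. Thus $\mathcal J^*\ge\mathcal J_0+\mathcal V$, and $\mathcal V<\infty$ by Theorem 1.

**A robust layer.** Suppose that a stream of impulses $\nu_k$, each known at time $k+1$, is given to the scheme of Sec. 3.1 in case A. The scheme treats the mismatch of its own bursts as further impulses. We measure all impulses in units of $\delta>0$, so that $|\nu|/\delta$ replaces $|\nu|$ in (6).

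Then (13) and (14) hold in these units with $\omega_k=1+|\nu_k|/\delta$. Since $8a\ln\rho<1$, Hölder's inequality can replace the independence of $\omega_k$ and $m_k$. There is thus a $q\ge2$ such that, on every network with scales $(a,0,0)$, the state and input of this layer have mean square

$$\lesssim\delta^2\sup_k\mathrm E\big(1+|\nu_k|/\delta\big)^q .\tag{20}$$

Neither $q$ nor the constant depends on $\delta$ or on the stream.

**A nominal layer.** Start the optimal $H$-step policy from $\xi\sim\mathcal N(0,\Sigma)$. Since $Q$ is positive definite, its state has mean square $O(1/H)$ at some time $H'<H$. Delete all entries for times from $H'$ on.

Continue with $i$ rounds of length $j_1+n$. Each round sends, in all its packets, a deadbeat burst with lead $j_1$ for the remaining state. A round leaves a nonzero state only if none of its packets has arrived when the burst begins. On the nominal network, this event is independent of the state at the start of the round. Its probability is

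$$\prod_{l=1}^{j_1+1}\mathrm P(\tau^{CA}\ge l),$$

which decays faster than any exponential in $j_1$. A round multiplies the norm of the state by at most $e^{O(j_1)}$. We can therefore fix $j_1$, independently of $H$, so that each round at least halves the second and the $q$-th moment.

The resulting linear policy has finite duration and nominal cost at most $\mathcal V+O(1/H)$, uniformly in $i$. Apply it to every $\zeta_k$ and add the sequences. By orthogonality, the average cost of this layer is also at most $\mathcal V+O(1/H)$. Pass the state left after each policy's last round to the robust layer as an impulse. The states of the two layers then add up to $\tilde x_k$.

On any network, each copy of the policy and its remainder are bounded by a constant times $|\zeta_k|$. Together with (20), this gives mean-square stability on every network with scales $(a,0,0)$.

On the nominal network, the $q$-th moments of the remainders tend to zero as $i\to\infty$, uniformly in $k$. Given $H$ and $\delta$, a large $i$ therefore makes (20) of order $\delta^2$. The triangle inequality yields

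$$(\mathcal J-\mathcal J_0)^{1/2}\le\big(\mathcal V+O(1/H)\big)^{1/2}+O(\delta).$$

Taking $H$ large and $\delta$ small proves the following.

**Theorem 2.** *Let the return links be undelayed, and let $8a\ln\rho<1$. For every nominal network as above and every $\epsilon>0$, there is a controller that*

1. *stabilizes the plant in mean square on every network with scales $(a,0,0)$, and*
2. *has cost at most $\mathcal J^*+\epsilon$ on the nominal network.*

## 5 EXAMPLE

Let every delayed link have the geometric marginal $\mathrm P(\tau\ge j)=r^j$, whose scale is $1/\ln(1/r)$. The table gives the conditions for mean-square stabilization. The control link is delayed in every row.

| Dependence | Actuator | Measurements | Acknowledgements | Condition | Bound on $\rho$ for $r=0.1$ |
|---|---|---|---|---|---|
| white | buffer | undelayed | instantaneous | always possible | none |
| arbitrary | model-based | undelayed | not needed | $r\rho^2<1$ suffices | 3.16 |
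| arbitrary | buffer | undelayed or delayed | instantaneous | iff $r\rho^8\le1$ | 1.33 |
| arbitrary | buffer | delayed | delayed or absent | iff $r\rho^{6+4\sqrt2}\le1$ | 1.22 |

In the first row, $\mathrm P(\theta_k\ge j)\le r^{j(j+1)/2}$, so Theorem 1 applies with arbitrarily small $a$. In the second row, each packet forwards all measurements, and the actuator predicts the state itself. Its error is of order $\rho^{\theta_k}$ up to polynomial factors, which gives the familiar condition of [11].

The last two rows follow from (3), with $\Lambda=4a$ and $\Lambda=(3+2\sqrt2)a$. In both we have $b<b_0$, so Theorem 1 also settles the case of equality. The first and third rows show that the same histogram can permit every plant under independence, yet guarantee stabilizability only up to $\rho\approx1.33$ without it.

## 6 CONCLUSIONS

We determined the moment stability threshold of sequence-based control for exponentially tailed delays with arbitrary dependence. A controller that ties the lead time of each correction to the logarithm of its size attains the threshold. Knowing the joint delay law does not improve the worst case. Acknowledgements improve it only if their tail scale is smaller than that of the measurements.

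The case $\eta\Lambda\ln\rho=1$ with $b\ge b_0$ remains undecided, and Theorem 2 is proved only for undelayed return links. It would also be useful to find the threshold for specific queueing models, which may be less restrictive than the worst case.
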